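# THE SHARP ANGLE CONDITION FOR SECOND ORDER CONVERSE DUALITY WITH POSITIVE DEFINITE BLOCK HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second order converse duality theorem of Yang and Yang for programs in $\mathbb R^n$ with a support function uses a sign condition and a linear independence condition on the Hessians of the $r+1$ blocks of the Lagrangian. The latter cannot hold when $r\ge1$. We determine what can replace it when $1\le r<n$ and the block Hessians are positive definite. With its other hypotheses retained, the theorem is true for a prescribed tuple of Hessians if and only if they are proportional. If their condition numbers relative to their sum are at most $\kappa$, the sign condition has to become a lower bound on a cosine, and the least bound that always works is $(\kappa-1)/(\kappa+1)$. The counterexamples are smooth, strictly convex problems with a Slater point and no duality gap, and they satisfy the second order $(F,\rho)$-convexity hypotheses.

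**Key words:** *second order dual model, converse duality, generalized convexity, Kantorovich inequality, counterexample*

**Mathematics Subject Classification:** *90C30, 90C46*

## 1 Introduction

In [9], Yang and Yang studied duality for the nondifferentiable problem

$$\text{(P)}\qquad \text{minimize } f(x)+s(x|C)\quad\text{subject to } x\in\mathbb R^n,\ g(x)\ge0,$$

where $s(x|C)=\max\{x^Tw:w\in C\}$ and $C\subset\mathbb R^n$ is compact and convex. We take $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ to be twice continuously differentiable.

Second order duals go back to Mangasarian [5] and Mond [6]. Following Mond and Weir [7], Zhang and Mond [13] treated a dual in which some constraints enter the objective and the others are aggregated into $r$ blocks. A hypothesis of their converse theorem conflicts with its conclusion, and modifications were proposed by Yang and Zhang [11]. Related corrections appear in [3, 10]. The version in [9] allows a general support function and replaces invexity by a second order form of the $(F,\rho)$-convexity of Preda [8].

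That theorem assumes a sign condition (B1), independence (B2) of the rows of all the block Hessians, and independence (B3) of the constraint block gradients. Condition (B2) asks for $(r+1)n$ independent vectors in $\mathbb R^n$, so it fails whenever $r\ge1$. This leaves open whether (B1) does what it was introduced to do.

In this paper, we answer that question for positive definite block Hessians. Section 2 proves converse duality without (B2), under a quantitative form of (B1). Section 3 contains the main result: for $1\le r<n$, every nonproportional tuple of such Hessians occurs in a counterexample, for every cosine bound below an explicit threshold. Section 4 combines these results. In particular, it gives an exact criterion, in terms of the Hessians, $r$ and $\rho$, for problems in which (P) attains the dual value. The earlier converse theorems known to us give sufficient conditions only.

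For a positive definite matrix $A$ we write $|z|_A=(z^TAz)^{1/2}$. The Euclidean norm is $|z|$, and $N_S(z)$ is the normal cone to a convex set $S$ at $z$.

## 2 Second Order Converse Duality

Let $I_0,\dots,I_r$ partition $\{1,\dots,m\}$, where $I_0$ may be empty and $r\ge1$. Given $y$ and $w$, define the blocks

$$\phi_0(u)=f(u)-\sum_{i\in I_0}y_ig_i(u)+u^Tw,\qquad \phi_\alpha(u)=-\sum_{i\in I_\alpha}y_ig_i(u),\quad \alpha=1,\dots,r.$$

The second order dual of [9] is

$$\begin{aligned}(\mathrm{GD}_2)\quad\text{maximize}\quad&\phi_0(u)-\tfrac12p^T\nabla^2\phi_0(u)p\\ \text{subject to}\quad&\sum_{\alpha=0}^r\big(\nabla\phi_\alpha(u)+\nabla^2\phi_\alpha(u)p\big)=0,\\ &\phi_\alpha(u)-\tfrac12p^T\nabla^2\phi_\alpha(u)p\ge0,\quad\alpha=1,\dots,r,\\ &y\ge0,\quad w\in C.\end{aligned}$$

Let $F(x,u;\cdot):\mathbb R^n\to\mathbb R$ be sublinear for each $(x,u)$, and let $d$ be a distance function.

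**Definition 2.1.** A function $\phi$ is second order $(F,\rho)$-quasiconvex at $u$ if, for all $x,q\in\mathbb R^n$,

$$\phi(x)\le\phi(u)-\tfrac12q^T\nabla^2\phi(u)q\ \Longrightarrow\ F\big(x,u;\nabla\phi(u)+\nabla^2\phi(u)q\big)\le-\rho d^2(x,u).$$

It is second order $(F,\rho)$-pseudoconvex at $u$ if this implication holds with both inequalities strict.

For $\rho=(\rho_0,\dots,\rho_r)$ with $\sum_\alpha\rho_\alpha\ge0$, the convexity hypothesis of [9] is the following.

**(G$_\rho$)** There are $F$ and $d$ such that, for every feasible $(u,y,w,p)$ of $(\mathrm{GD}_2)$, the corresponding $\phi_0$ is second order $(F,\rho_0)$-pseudoconvex at $u$, and each corresponding $\phi_\alpha$, $\alpha\ge1$, is second order $(F,\rho_\alpha)$-quasiconvex at $u$.

This section uses the implications only for $x$ feasible for (P). The counterexamples will satisfy them for all $x$.

**Theorem 2.2 (Weak duality, [9, Theorem 3.3]).** *Under (G$_\rho$), no feasible value of $(\mathrm{GD}_2)$ exceeds a feasible value of (P).*

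At an optimal solution $(x^*,y^*,w^*,p^*)$ of $(\mathrm{GD}_2)$, put

$$a_\alpha=\nabla\phi_\alpha(x^*),\quad H_\alpha=\nabla^2\phi_\alpha(x^*),\quad b_\alpha=a_\alpha+H_\alpha p^*,\quad H=\sum_{\alpha=0}^rH_\alpha .$$

When the block Hessians $H_\alpha$ are positive definite, let $\kappa_\alpha$ be the ratio of the largest to the smallest eigenvalue of $H^{-1}H_\alpha$, and set

$$\omega_\alpha=\frac{\kappa_\alpha-1}{\kappa_\alpha+1},\qquad \omega=\max_{1\le\alpha\le r}\omega_\alpha .$$

Thus $\omega=0$ exactly when $H_0,\dots,H_r$ are proportional, and then $\omega_0=0$ too. For $\theta\in[0,1]$ consider the conditions

**(B1$_\theta$)** $\ p^{*T}a_\alpha\ge\theta\,|p^*|_H\,|a_\alpha|_{H^{-1}}$ for $\alpha=1,\dots,r$;

**(B3)** $\ a_1,\dots,a_r$ are linearly independent.

For positive definite block Hessians, (B1$_0$) is precisely condition (B1) of [9].

We use the Kantorovich inequality [4, Section 7.4] in its angular form. If $A$ is a self-adjoint positive definite operator on a Euclidean space, with condition number $\kappa$, then the maximum angle between $p\ne0$ and $Ap$ is $\arcsin\frac{\kappa-1}{\kappa+1}$. We apply this to $H^{-1}H_\alpha$ in the inner product defined by $H$.

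The first lemma is the first order argument of [9], included for completeness.

**Lemma 2.3.** *Assume (G$_\rho$). If an optimal solution of $(\mathrm{GD}_2)$ satisfies $p^*=0$, $H\succ0$ and (B3), then $x^*$ is optimal for (P).*

*Proof.* Fix $p=0$ in $(\mathrm{GD}_2)$ and apply the Fritz John conditions with the set constraint $(y,w)\in\mathbb R^m_+\times C$ [2, Theorem 6.1.1]. There are $\tau_0,\dots,\tau_r\ge0$ and $v\in\mathbb R^n$, not all zero, such that $\tau_\alpha\phi_\alpha(x^*)=0$ for $\alpha\ge1$, and such that $\Lambda=\sum_\alpha(\tau_\alpha\phi_\alpha(u)+v^T\nabla\phi_\alpha(u))$ satisfies

$$\nabla_u\Lambda=\sum_\alpha\tau_\alpha a_\alpha+Hv=0,\qquad\nabla_y\Lambda\in N_{\mathbb R^m_+}(y^*),\qquad\nabla_w\Lambda\in N_C(w^*).$$

Summing $y_i^*\,\partial\Lambda/\partial y_i=0$ over $I_\alpha$ gives $v^Ta_\alpha=0$ for $\alpha\ge1$. Since $\sum_\alpha a_\alpha=0$, also $v^Ta_0=0$. Hence $v^THv=0$, so $v=0$.

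Now $\sum_{\alpha\ge1}(\tau_\alpha-\tau_0)a_\alpha=0$, and (B3) shows that all $\tau_\alpha$ are equal, hence positive. The two inclusions become $g(x^*)\ge0$, $y_i^*g_i(x^*)=0$ for all $i$, and $s(x^*|C)=x^{*T}w^*$. So $x^*$ is feasible for (P) and attains the dual value. Theorem 2.2 completes the proof. □

**Theorem 2.4 (Converse duality).** *Assume (G$_\rho$). Let $(x^*,y^*,w^*,p^*)$ be optimal for $(\mathrm{GD}_2)$, with positive definite block Hessians. If (B3) holds and (B1$_\theta$) holds with $\theta\ge\max\{\omega_0,\omega\}$, then $p^*=0$ and $x^*$ is optimal for (P).*

*Proof.* By Lemma 2.3 it suffices to exclude $p:=p^*\ne0$. Put $e_\alpha=H^{-1}H_\alpha p$. The $H$-angle between $p$ and $e_\alpha$ is at most $\arcsin\omega_\alpha$. For $\beta\ge1$, the $H$-angle between $p$ and $H^{-1}a_\beta$ is at most $\arccos\theta$. Therefore

$$e_\alpha^Ta_\beta\ge0\qquad\text{whenever }\beta\ge1\text{ and }\theta\ge\omega_\alpha.\tag{2.1}$$

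Keep $x^*$ and $w^*$ fixed, and multiply $y_i^*$, $i\in I_\beta$, by $1+\gamma_\beta$ for $\beta=1,\dots,r$. For small $\gamma$, the equality constraint of the dual has the unique solution $p(\gamma)=p-H^{-1}\sum_\beta\gamma_\beta b_\beta+O(|\gamma|^2)$. Hence

$$\tfrac12|p(\gamma)|^2_{H_\alpha}=\tfrac12|p|^2_{H_\alpha}-\sum_{\beta=1}^r\gamma_\beta e_\alpha^Tb_\beta+O(|\gamma|^2).\tag{2.2}$$

Decreasing all $r+1$ of these quantities preserves feasibility and increases the objective. So

$$\text{no }\gamma\in\mathbb R^r\text{ satisfies }\ \sum_\beta\gamma_\beta e_\alpha^Tb_\beta>0\ \text{ for all }\alpha=0,\dots,r.\tag{2.3}$$

By Gordan's theorem, there is a nonzero $\tau\in\mathbb R^{r+1}_+$ such that $v=\sum_\alpha\tau_\alpha e_\alpha$ satisfies $v^Tb_\beta=0$ for $\beta\ge1$.

Put $z_\alpha=v^TH_\alpha p$. By (2.1), $z_\beta=-v^Ta_\beta\le0$ for $\beta\ge1$. It follows that

$$z_0\ge v^THp=\sum_\alpha\tau_\alpha|p|_{H_\alpha}^2>0,\qquad |v|_H^2=\sum_\alpha\tau_\alpha z_\alpha\le\tau_0z_0.$$

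In particular $v\neq0$ and $z_0\ge\tau_0|p|^2_{H_0}$. The Cauchy–Schwarz inequality now gives the contradiction

$$z_0^2\le|p|_{H_0}^2|v|_{H_0}^2<|p|_{H_0}^2|v|_H^2\le\tau_0|p|_{H_0}^2z_0\le z_0^2.\qquad\square$$

More can be said under the following condition.

**(Z)** Some feasible point $\bar x$ of (P) attains the optimal value of $(\mathrm{GD}_2)$.

**Theorem 2.5 (Strict converse duality).** *Assume (G$_\rho$) and (Z). Let $(x^*,y^*,w^*,p^*)$ be optimal for $(\mathrm{GD}_2)$, with positive definite block Hessians, and let (B1$_\theta$) and (B3) hold. Then $p^*=0$ and $x^*$ is optimal for (P) in each of the following cases:*

(a) *$\sum_\alpha\rho_\alpha>0$, or $\rho_\alpha\ge0$ for some $\alpha\ge1$;*

(b) *$r=n$;*

(c) *$\theta\ge\omega$.*

*Proof.* Suppose $p:=p^*\ne0$, and keep the notation of the preceding proof. Statements (2.1)–(2.3) remain valid. Put $\delta=d^2(\bar x,x^*)$, and let $a\mapsto\eta^Ta$ be a linear minorant of the sublinear function $F(\bar x,x^*;\cdot)$. Feasibility and (Z) give

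$$\phi_\alpha(\bar x)\le\phi_\alpha(x^*)-\tfrac12|p|_{H_\alpha}^2,\qquad\alpha=0,\dots,r.\tag{2.4}$$

Thus $\eta^Tb_\alpha\le-\rho_\alpha\delta$ for $\alpha\ge1$, and

$$\eta^T(a_0+H_0q)<-\rho_0\delta\qquad\text{whenever }|q|_{H_0}<|p|_{H_0}.\tag{2.5}$$

Letting $q\to p$ gives $\eta^Tb_0\le-\rho_0\delta$. Since $\sum_\alpha b_\alpha=0$ and $\sum_\alpha\rho_\alpha\ge0$, we obtain $\eta^Tb_\alpha=-\rho_\alpha\delta$ for every $\alpha$, and $\delta\sum_\alpha\rho_\alpha=0$.

Now (2.5) says that $\eta^TH_0q<\eta^TH_0p$ whenever $|q|_{H_0}<|p|_{H_0}$. By the equality case of the Cauchy–Schwarz inequality, $\eta=cp$ with $c>0$. Therefore

$$-\rho_\alpha\delta=\eta^Tb_\alpha=c\big(p^Ta_\alpha+|p|_{H_\alpha}^2\big)>0,\qquad\alpha\ge1.$$

So $\delta>0$, all of $\rho_1,\dots,\rho_r$ are negative, and $\sum_\alpha\rho_\alpha=0$. This excludes (a).

Suppose that the point obtained from a small rescaling $\gamma$ is dual feasible. Applying (G$_\rho$) to $(1+\gamma_\beta)\phi_\beta$, with $q=p$ and (2.4), gives $(1+\gamma_\beta)\eta^Tb_\beta\le-\rho_\beta\delta=\eta^Tb_\beta$. Hence

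$$\text{every small feasible rescaling satisfies }\gamma\le0.\tag{2.6}$$

In case (b), suppose first that $b_1,\dots,b_n$ are independent. Then the solution of $\sum_\beta\gamma_\beta b_\beta=Hp$ contradicts (2.3). If they are dependent, choose a small $\gamma\not\le0$ with $\sum_\beta\gamma_\beta b_\beta=0$. Then $p(\gamma)=p$, which contradicts (2.6).

In case (c), the convex hull of $e_1,\dots,e_r$ omits $0$, because $p^THe_\beta>0$. Let the convex combination $\bar e=\sum_\beta\gamma_\beta e_\beta$ be its point of least $H$-norm. By (2.1), for $\alpha\ge1$,

$$\sum_\beta\gamma_\beta e_\alpha^Tb_\beta\ge e_\alpha^TH\bar e\ge|\bar e|_H^2>0.$$

By (2.2), small positive multiples of $\gamma$ are feasible rescalings. This again contradicts (2.6). Thus $p^*=0$ in all three cases, and Lemma 2.3 applies. □

## 3 Failure of Second Order Converse Duality

In this section, we show that converse duality fails in every case not covered by Theorem 2.5.

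**Theorem 3.1 (Counterexamples).** *Let $1\le r<n$, let $H_0,\dots,H_r$ be positive definite, and let $0\le\theta<\omega$. Let $\rho_1,\dots,\rho_r<0$ and $\sum_{\alpha=0}^r\rho_\alpha=0$. Take $m=r$, $I_0=\emptyset$, $I_\alpha=\{\alpha\}$ and $C=\{0\}$. There are $f,g_1,\dots,g_r\in C^\infty(\mathbb R^n)$ such that:*

(i) *$f,-g_1,\dots,-g_r$ have positive definite Hessians everywhere, and (P) has a Slater point and an optimal solution of value $0$;*

(ii) *(G$_\rho$) holds with $d(x,u)=|x-u|$ and with $F$ linear in its last argument;*

(iii) *$(\mathrm{GD}_2)$ has a global optimal solution of value $0$ with block Hessians $H_0,\dots,H_r$, at which (B1$_\theta$) and (B3) hold, but $g_\alpha(x^*)<0$ for every $\alpha$.*

We first prescribe the values and first two derivatives at $x^*=0$. We then build global functions with the right values and gradients at $0$, and finally alter their Hessians in a small ball. The difficulty is to preserve (G$_\rho$) at every point of that ball. The letters $k$ and $K$ denote positive constants that may change from line to line.

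**The data at the origin.** Renumber the blocks so that $\omega=\omega_1$. Choose $p\ne0$ whose $H$-angle with $e=H^{-1}H_1p$ is $\arcsin\omega$. The cone

$$\{c:\ e^Tc=0,\ \ p^Tc>\theta|p|_H|c|_{H^{-1}}\}$$

contains $H\big(p-(p^THe/|e|_H^2)e\big)$ and is open in a space of dimension $n-1\ge r$. Choose independent vectors $c_1,\dots,c_r$ in it, scaled so that $p^Tc_\alpha=-\rho_\alpha$. Put $c_0=-\sum_{\alpha\ge1}c_\alpha$, so that $p^Tc_0=-\rho_0$. For a large number $M$, set

$$b_\alpha=Mc_\alpha,\qquad a_\alpha=b_\alpha-H_\alpha p,\qquad t_\alpha=\tfrac12|p|_{H_\alpha}^2>0,\qquad\sigma=\frac1{r+1}.$$

We have $\sum_\alpha a_\alpha=-Hp$ and $a_\alpha/M\to c_\alpha$. Also $Hp,c_1,\dots,c_r$ are independent, because $e^THp>0$. Hence, for large $M$, the vectors $a_0,\dots,a_r$ are independent and the inequalities of (B1$_\theta$) hold with $p^*=p$.

A *jet* is a tuple $J=(t'_\alpha,a'_\alpha,H'_\alpha)_{\alpha=0}^r$ of numbers, vectors and positive definite matrices. The jet of a map $h=(h_0,\dots,h_r)$ at $u$ lists its values, gradients and Hessians there. Our target is $J^*=(t_\alpha,a_\alpha,H_\alpha)_\alpha$.

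Let $S$ be the unit simplex in $\mathbb R^{r+1}$, and let $\lambda^*=(\sigma,\dots,\sigma)$. For $\lambda\in S$ define

$$p(J,\lambda)=-\Big(\sum_\alpha\lambda_\alpha H'_\alpha\Big)^{-1}\sum_\alpha\lambda_\alpha a'_\alpha,\qquad G_\alpha(J,\lambda)=\tfrac12|p(J,\lambda)|^2_{H'_\alpha}-t'_\alpha .$$

Suppose that $J$ is the jet of $(f,-g)$ at $u$, that $y\ge0$, and that $\lambda$ is proportional to $(1,y)$. Then $(u,y,0,q)$ is dual feasible exactly when

$$q=p(J,\lambda),\qquad y_\alpha G_\alpha(J,\lambda)\le0,\quad\alpha=1,\dots,r.\tag{3.1}$$

**Lemma 3.2.** *We have $p(J^*,\lambda^*)=p$ and $G_\alpha(J^*,\lambda^*)=0$ for all $\alpha$. For large $M$,*

$$G_1(J^*,\lambda)\ge|\lambda-\lambda^*|^2\quad\text{on }S,$$

*and $G_\alpha(J^*,\lambda)>0$ for all $\alpha\ge1$ whenever $\lambda_1=0$.*

*Proof.* Put $H_\lambda=\sum_\alpha\lambda_\alpha H_\alpha$. Then $p(J^*,\lambda)=p-z$, where

$$z=MH_\lambda^{-1}\sum_{\alpha\ge1}(\lambda_\alpha-\lambda_0)c_\alpha .$$

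This gives the first assertion and the bound $|z|\ge kM|\lambda-\lambda^*|$. Since $e^TH_\lambda z=0$,

$$|p^TH_1z|=|e^T(H-\sigma^{-1}H_\lambda)z|\le K|\lambda-\lambda^*|\,|z|.$$

Here $k$ and $K$ do not depend on $M$. The bound on $G_1=\frac12|z|_{H_1}^2-p^TH_1z$ follows for large $M$. If $\lambda_1=0$, then $|z|\ge kM\sigma$, which gives the last assertion. □

**The global functions.** The next lemma supplies the problem outside a small ball.

**Lemma 3.3.** *For large $M$ there are $\psi_0,\dots,\psi_r\in C^\infty(\mathbb R^n)$ with positive definite Hessians and bounded sublevel sets, a point $\bar x\ne0$, and a linear map $L$, such that:*

(a) *$\psi_\alpha(0)=t_\alpha$ and $\nabla\psi_\alpha(0)=a_\alpha$;*

(b) *$\psi_\alpha(\bar x)=0$, $\ \sum_{\alpha=0}^r\nabla\psi_\alpha(\bar x)=0$, and $\nabla\psi_1(\bar x),\dots,\nabla\psi_r(\bar x)$ are independent;*

(c) *if $\psi_\alpha(x)\le t_\alpha$ and $\xi=L(x-\bar x)$, then $b_\alpha^T\xi+\frac12|\xi|_{H_\alpha}^2\le\psi_\alpha(x)$;*

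(d) *if $x\ne u$ and $\psi_\alpha(x)\le\psi_\alpha(u)$, then*

$$(x-u)^T\nabla\psi_\alpha(u)+\sqrt{2(\psi_\alpha(u)-\psi_\alpha(x))}\;|x-u|_{\nabla^2\psi_\alpha(u)}<0.$$

*Proof.* Put $\hat b_\alpha=a_\alpha+\sigma Hp$. These vectors sum to zero, and $\hat b_1,\dots,\hat b_r$ are independent. Choose $x_0$ with

$$a_\alpha^Tx_0=-t_\alpha-\tfrac\sigma2|p|_H^2,\qquad\alpha=0,\dots,r.$$

Summation gives $x_0^THp=|p|_H^2$. Thus $x_0\ne0$ and $\hat b_\alpha^Tx_0=-t_\alpha+\frac\sigma2|p|_H^2$.

Define $L:\mathbb R^n\to\operatorname{span}\{c_1,\dots,c_r\}$ by $b_\alpha^TLz=\hat b_\alpha^Tz$ for $\alpha\ge1$. The identity then holds for $\alpha=0$ as well. The numbers $\hat b_\alpha^Tx_0$ do not depend on $M$, so $Lx_0=O(1/M)$. For large $M$, therefore, $|Lx_0|_{H_\alpha}^2<\sigma|p|_H^2$ for all $\alpha$.

Let $\Pi$ be the orthogonal projector onto $x_0^\perp$, and put

$$A=\sigma\frac{Hp(Hp)^T}{|p|_H^2}+K\Pi .$$

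Then $Ax_0=\sigma Hp=\hat b_\alpha-a_\alpha$ and $x_0^T(A-L^TH_\alpha L)x_0>0$. Taking $K$ large makes $A\succ L^TH_\alpha L$ for all $\alpha$.

For small $\nu\ge0$, consider the following equations in a vector $x_\nu$ and symmetric matrices $A_{\alpha,\nu}$:

$$\big((1+\nu t_\alpha)a_\alpha+\hat b_\alpha\big)^Tx_\nu=-2t_\alpha-\nu t_\alpha^2,\qquad A_{\alpha,\nu}x_\nu=\hat b_\alpha-(1+\nu t_\alpha)a_\alpha .$$

At $\nu=0$ they are solved by $x_0$ and $A$. The vectors $a_\alpha+\hat b_\alpha=2a_\alpha-\sigma\sum_\beta a_\beta$ are independent, and $B\mapsto Bx_0$ maps the symmetric matrices onto $\mathbb R^n$. So there are solutions with $x_\nu\to x_0$ and $A_{\alpha,\nu}\to A$ as $\nu\to0$. For small $\nu>0$ define

$$\bar x=x_\nu,\qquad Q_\alpha(x)=\hat b_\alpha^T(x-\bar x)+\tfrac12|x-\bar x|_{A_{\alpha,\nu}}^2,\qquad\psi_\alpha=\frac{\sqrt{1+2\nu Q_\alpha}-1}{\nu}.$$

The quadratics $Q_\alpha$ are bounded below uniformly in $\nu$, so the radicands are positive. The equations give $Q_\alpha(0)=t_\alpha+\frac\nu2t_\alpha^2$ and $\nabla Q_\alpha(0)=(1+\nu t_\alpha)a_\alpha$. Since $Q_\alpha=\psi_\alpha+\frac\nu2\psi_\alpha^2$, assertions (a) and (b) follow.

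The set $\{\psi_\alpha\le t_\alpha\}=\{Q_\alpha\le Q_\alpha(0)\}$ is bounded uniformly in $\nu$. On this set $|\psi_\alpha|\le2|Q_\alpha|\le K|x-\bar x|$, so

$$\psi_\alpha(x)\ge Q_\alpha(x)-\tfrac\nu2K^2|x-\bar x|^2.$$

For small $\nu$ we have $A_{\alpha,\nu}-\nu K^2I\succ L^TH_\alpha L$, which proves (c).

On any line, $1+\nu\psi_\alpha$ has the form $\ell(s)=\sqrt{c^2+s^2}$, with $c>0$ and $s$ an affine parameter. In particular, the Hessians are positive definite. In (d), the point $u$ has parameter $s\ne0$ on the line through $x$ and $u$, and $x-u$ is a descent direction. So (d) follows from

$$2(\ell-c)\ell''=\frac{2c^2(\ell-c)}{\ell^3}<\frac{(\ell+c)(\ell-c)}{\ell^2}=(\ell')^2.\qquad\square$$

Fix $M$ and $\psi=(\psi_0,\dots,\psi_r)$ from now on.

**Two kinds of admissible jets.** If $\psi_\alpha(x)\le t'_\alpha$, the maximum of $\eta^T(a'_\alpha+H'_\alpha q)$ over all $q$ with $\psi_\alpha(x)\le t'_\alpha-\frac12|q|^2_{H'_\alpha}$ is

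$$E_\alpha(J,x,\eta)=\eta^Ta'_\alpha+\sqrt{2(t'_\alpha-\psi_\alpha(x))}\;|\eta|_{H'_\alpha}.$$

Eliminating $q$ in this way is in the spirit of Zălinescu's characterizations of second order generalized convexity [12].

**Definition 3.4.** A jet $J$ is *separated* if for every $x\in\mathbb R^n$ there is $\eta$ such that $E_\alpha(J,x,\eta)<0$ for all $\alpha\in\{0,\dots,r\}$ with $\psi_\alpha(x)\le t'_\alpha$. It is *idle* if

(I1) $G_1(J,\lambda)>0$ for all $\lambda\in S$;

(I2) $G_\alpha(J,\lambda)>0$ for all $\alpha\ge1$ and all $\lambda\in S$ with $\lambda_1=0$;

(I3) $t'_0-\min\psi_0<\frac12a_0'^T(H'_0)^{-1}a'_0$.

By (3.1), only $y=0$ is dual feasible at an idle jet. Idle jets form an open set, since $S$ is compact. They remain idle when all their matrices are multiplied by a common factor in $(0,1]$.

The target $J^*$ satisfies (I2), and satisfies (I1) except at $\lambda^*$. It also satisfies (I3). Indeed, Lemma 3.3(c) gives $\min\psi_0\ge-\frac12|b_0|^2_{H_0^{-1}}$, and $\rho_0>0$, so

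$$\tfrac12|a_0|^2_{H_0^{-1}}=\tfrac12|b_0|^2_{H_0^{-1}}+t_0+M\rho_0>t_0-\min\psi_0 .$$

**Lemma 3.5.** *For some $\varepsilon_0>0$, every jet in the open convex set*

$$\mathcal O_1=\{J:\ |t'_\alpha-t_\alpha|<\varepsilon_0,\ |a'_\alpha-a_\alpha|<\varepsilon_0,\ 0\prec H'_\alpha\prec\nabla^2\psi_\alpha(0)+\varepsilon_0I\ \text{ for all }\alpha\}$$

*is separated.*

*Proof.* Let $\hat J$ be the jet of $\psi$ at $0$. For jets near $\hat J$, only points of the compact set $X=\bigcup_\alpha\{\psi_\alpha\le t_\alpha+1\}$ impose a condition.

If $x\in X\setminus\{0\}$, then $\eta=x$ works for $(\hat J,x)$, by Lemma 3.3(d). If $x=0$, take $\eta$ with $\eta^Ta_\alpha<0$ for all $\alpha$, which is possible by independence. In either case, the same $\eta$ works for all pairs near $(\hat J,x)$. A finite cover of $X$ shows that all jets near $\hat J$ are separated. Finally, decreasing $H'_\alpha$ cannot increase $E_\alpha$. □

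**The modification near the origin.** We next approach $J^*$ through idle jets.

**Lemma 3.6.** *There are $R>0$ and smooth maps $\pi^\varepsilon:\mathbb R^n\to\mathbb R^{r+1}$, $0\le\varepsilon\le R$, with values $t_\alpha$ and gradients $a_\alpha$ at $0$, such that:*

(a) *the jet of $\pi^0$ at $0$ is idle;*

(b) *for $\varepsilon>0$, the map $\pi^\varepsilon$ has jet $J^*$ at $0$, has idle jets for $0<|u|\le R$, and equals $\pi^0$ for $|u|\ge\varepsilon$.*

*Proof.* Let $j=(j_0,j_1,j_2)$ be a small triple consisting of a number, a vector and a symmetric matrix. Take the jet at $u$ of the polynomials $t_\alpha+a_\alpha^Tu+\frac12|u|_{H_\alpha}^2$, add $j$ to component $1$, and subtract $j$ from component $0$. Call the result $J(u,j)$, and put $\Gamma(u,\lambda,j)=G_1(J(u,j),\lambda)$.

Since $\lambda_0^*=\lambda_1^*$, the vector $p(J(u,j),\lambda^*)$ does not depend on $j$. Hence

$$D_j\Gamma(0,\lambda^*,0)j=\tfrac12p^Tj_2p-j_0.\tag{3.2}$$

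For a scalar function $T$ write $[T]=(T,\nabla T,\nabla^2T)$. By integrating twice in the direction $p$, choose a cubic form $T$ with

$$\tfrac12p^T\nabla^2T(u)p=-D_u\Gamma(0,\lambda^*,0)u .$$

By (3.2), $\Gamma_T(u,\lambda)=\Gamma(u,\lambda,[T](u))$ has zero $u$-gradient at $(0,\lambda^*)$. Together with Lemma 3.2, this gives, for small $u$ and all $\lambda\in S$,

$$\Gamma_T(u,\lambda)\ge|\lambda-\lambda^*|^2-K|u|\big(|u|+|\lambda-\lambda^*|\big)\ge-K_1|u|^2.\tag{3.3}$$

Take a smooth radial function $\chi$ that equals $|u|^4$ near $0$, equals $|u|^2$ for $|u|\ge1$, and has positive definite Hessian off $0$. To obtain one, let its radial derivative join $4s^3$ to $2s$ with positive slope and with integral $1$ over $[0,1]$. Put

$$\chi_\varepsilon(u)=\varepsilon^2\chi(u/\varepsilon),\qquad m_\varepsilon(u)=\min\{1,|u|^2/\varepsilon^2\}\qquad(\varepsilon>0),$$

and put $\chi_0(u)=|u|^2$, $m_0=1$. Uniformly in $\varepsilon\ge0$ and $|u|\le1$,

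$$\tfrac12p^T\nabla^2\chi_\varepsilon\,p\ge2k\,m_\varepsilon,\qquad|\chi_\varepsilon|\le Km_\varepsilon|u|^2,\qquad|[\chi_\varepsilon]|\le Km_\varepsilon .$$

Apply the mean value theorem in $j$, using (3.2), (3.3) and the continuity of $D_j\Gamma$. We find $\delta>0$, independent of $\varepsilon$, such that

$$\Gamma\big(u,\lambda,[T+\mu\chi_\varepsilon](u)\big)\ge k\mu\,m_\varepsilon(u)-K_1|u|^2\tag{3.4}$$

whenever $|u|\le\delta$, $|\lambda-\lambda^*|\le\delta$ and $0<\mu\le\delta$.

On some neighbourhood of $J^*$, conditions (I2) and (I3) hold, and so does (I1) for $|\lambda-\lambda^*|\ge\delta$. Fix $\mu\le\delta$, and then $R\le\delta$, so small that $J(u,[T+\mu\chi_\varepsilon](u))$ lies in this neighbourhood for all $|u|\le R$ and $\varepsilon\ge0$, and $K_1R^2<k\mu$.

If $\varepsilon\le R$ and $|u|\le R$, then $m_\varepsilon(u)\ge|u|^2/R^2$. So the right side of (3.4) is positive, except when $u=0$ and $\varepsilon>0$. Define $\pi^\varepsilon$ by adding $T+\mu\chi_\varepsilon$ to the polynomial of index $1$ and subtracting it from that of index $0$. These maps have all the stated properties. □

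The last lemma is the standard logarithmic cutoff. It is a simple instance of Gromov's local flexibility principle; see [1].

**Lemma 3.7.** *Let $h$ and $\tilde h$ be smooth maps with equal values and gradients at $0$. Suppose the segment joining their jets at $0$ lies in an open set $\mathcal O$. For every sufficiently small open ball $U$ centred at $0$, there is a smooth map that equals $h$ outside $U$, equals $\tilde h$ near $0$, and has all its jets on $U$ in $\mathcal O$.*

*Proof.* Let $U$ have radius $R'$. Choose a smooth $\zeta_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $N\ge1$ put $\zeta(u)=\zeta_0(N^{-1}\log(R'/|u|))$, with $\zeta(0)=1$. Then $|u||\nabla\zeta|+|u|^2|\nabla^2\zeta|\le K/N$.

The difference $\tilde h-h$ is $O(|u|^2)$ and its gradient is $O(|u|)$. So the jets of $h+\zeta(\tilde h-h)$ on $U$ lie within $K(R'+1/N)$ of the given compact segment. Take $R'$ small and $N$ large. □

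*Proof of Theorem 3.1.* Let $\mathcal O$ be the open set of jets that are idle or lie in $\mathcal O_1$, and have all $t'_\alpha>0$. Let $\hat J$ and $J^0$ be the jets of $\psi$ and $\pi^0$ at $0$. Multiply the matrices of $J^0$ by a small positive factor to obtain $J'\in\mathcal O_1$. The segment $[\hat J,J']$ lies in $\mathcal O_1$, and the segment $[J',J^0]$ consists of idle jets. Both lie in $\mathcal O$.

Apply Lemma 3.7 twice, in nested balls, to pass from $\psi$ to the quadratic map with jet $J'$, and from that map to $\pi^0$. In a still smaller ball, replace $\pi^0$ by $\pi^\varepsilon$. We obtain a smooth map $h$ and an open ball $U$ centred at $0$, with $\bar x\notin\overline U$, such that:

- $h=\psi$ outside $U$, and every $h_\alpha$ is positive on $U$;
- the jet of $h$ at $0$ is $J^*$;
- its jet at every other point of $U$ is separated or idle.

Set $f=h_0$ and $g_\alpha=-h_\alpha$. All the $h_\alpha$ have positive definite Hessians. By Lemma 3.3(b), $\bar x$ is a Karush–Kuhn–Tucker point of value $0$ with independent constraint gradients. It is therefore optimal, and there are Slater points near it. This proves (i).

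For (ii), put $F(u,u;\cdot)=0$. This satisfies Definition 2.1 for $x=u$, since $\nabla^2h_0\succ0$. Now fix $x\ne u$, and let $J$ be the jet of $h$ at $u$. It suffices to find $\eta$ and $\delta>0$ such that, for all $q$, all $\alpha\ge1$, and all $y$ that are dual feasible at $u$,

$$h_0(x)<t'_0-\tfrac12|q|_{H'_0}^2\ \Longrightarrow\ \eta^T(a'_0+H'_0q)<-\rho_0\delta,\tag{3.5}$$

$$h_\alpha(x)\le t'_\alpha-\tfrac12|q|_{H'_\alpha}^2\ \Longrightarrow\ y_\alpha\eta^T(a'_\alpha+H'_\alpha q)\le-\rho_\alpha\delta.\tag{3.6}$$

We can then take $F(x,u;a)=|x-u|^2\eta^Ta/\delta$. A block with $y_\alpha=0$ imposes no condition, because $\rho_\alpha<0$.

Put $x'=x$ if $x\notin U$, and $x'=\bar x$ if $x\in U$. In both cases $\psi_\alpha(x')\le h_\alpha(x)$ for all $\alpha$.

*Case 1: $J$ is separated, or $u\notin U$.* We claim that there is $\eta$ with $E_\alpha(J,x',\eta)<0$ for all $\alpha$ such that $h_\alpha(x)\le t'_\alpha$. For separated $J$ this holds by definition. If $u\notin U$ and $x'\ne u$, take $\eta=x'-u$ and use Lemma 3.3(d). If $x'=u$, then $x\in U$ and $u=\bar x$, so $h_\alpha(x)>0=t'_\alpha$ and there is no such $\alpha$. The claim gives (3.6) for every $\delta>0$, and (3.5) for small $\delta$.

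*Case 2: $u\in U$ and $J$ is idle.* Only $y=0$ is feasible. Take $\eta=-(H'_0)^{-1}a'_0$. Under the premise of (3.5),

$$\eta^T(a'_0+H'_0q)\le|\eta|_{H'_0}\Big(\sqrt{2(t'_0-\min\psi_0)}-|\eta|_{H'_0}\Big).$$

The right side is negative by (I3), so (3.5) holds for small $\delta$.

*Case 3: $u=0$.* By (3.1) and Lemma 3.2, the only feasible multipliers are $0$ and $\mathbf 1=(1,\dots,1)$. Take $\xi=L(x'-\bar x)$, $\eta=p+\xi$ and $\delta=M$. Let $\alpha\in\{0,\dots,r\}$ satisfy $h_\alpha(x)\le t_\alpha$. Lemma 3.3(c) gives

$$\begin{aligned}\eta^T(a_\alpha+H_\alpha q)&\le\eta^Ta_\alpha+\tfrac12|\eta|_{H_\alpha}^2+\tfrac12|q|_{H_\alpha}^2\\&=p^Tb_\alpha+\big(b_\alpha^T\xi+\tfrac12|\xi|_{H_\alpha}^2\big)-t_\alpha+\tfrac12|q|_{H_\alpha}^2\\&\le-M\rho_\alpha+h_\alpha(x)-t_\alpha+\tfrac12|q|_{H_\alpha}^2 .\end{aligned}$$

This implies both (3.5) and (3.6), and completes the proof of (ii).

Finally, $(0,\mathbf 1,0,p)$ is dual feasible by Lemma 3.2. Its value is $t_0-\frac12|p|_{H_0}^2=0=f(\bar x)$, so it is globally optimal by Theorem 2.2. Its block Hessians are $H_0,\dots,H_r$, and (B1$_\theta$) and (B3) hold by the choice of $M$. However, $g_\alpha(0)=-t_\alpha<0$ for every $\alpha$. □

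## 4 Special Cases and Some Remarks

Theorems 2.5 and 3.1 are complementary, and together give an exact criterion.

**Corollary 4.1.** *Fix $1\le r\le n$, positive definite $H_0,\dots,H_r$, $\theta\in[0,1]$, and $\rho$ with $\sum_\alpha\rho_\alpha\ge0$. Consider all problems satisfying (G$_\rho$) and (Z), and all their dual optimal solutions that have these block Hessians and satisfy (B1$_\theta$) and (B3). The point $x^*$ is always optimal for (P) if and only if at least one of the following holds:*

$$\theta\ge\omega,\qquad r=n,\qquad\max_{1\le\alpha\le r}\rho_\alpha\ge0,\qquad\sum_{\alpha=0}^r\rho_\alpha>0.$$

In this class, failure requires a positive $\rho_0$ that exactly compensates negative $\rho_1,\dots,\rho_r$. It cannot occur for $\rho=0$, which includes the invex setting of [13]. Thus passing from invexity to $(F,\rho)$-convexity preserves weak duality but can destroy converse duality.

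In our notation, the second order converse theorem of [9] reads as follows.

**Statement 4.2 (see Theorem 3.4 in [9]).** *Assume (G$_\rho$), and let an optimal solution of $(\mathrm{GD}_2)$ satisfy (B3) and*

(B1) *for each $\alpha\ge1$, either $H_\alpha\prec0$ and $p^{*T}a_\alpha\le0$, or $H_\alpha\succ0$ and $p^{*T}a_\alpha\ge0$;*

(B2) *the rows of $H_0,\dots,H_r$, taken together, are linearly independent.*

*Then $x^*$ is optimal for (P).*

The next result does not assume (Z).

**Corollary 4.3.** *Let $1\le r<n$, and allow every $\rho$ with $\sum_\alpha\rho_\alpha\ge0$.*

(a) *Replace (B2) by the requirement that the block Hessians equal a prescribed positive definite tuple. Then Statement 4.2 is true if and only if the matrices of the tuple are proportional.*

(b) *Let $\kappa\ge1$. Replace (B2) by the requirement that all block Hessians are positive definite with $\kappa_\alpha\le\kappa$, and replace (B1) by (B1$_\theta$). Then Statement 4.2 is true if and only if*

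$$\theta\ge\frac{\kappa-1}{\kappa+1}.$$

*Proof.* Sufficiency in both parts is Theorem 2.4. Necessity in (a) is Theorem 3.1 with $\theta=0$. For (b) with $\kappa>1$, take $H_1=\varepsilon\operatorname{diag}(\kappa,1,\dots,1)$ and $H_\alpha=(I-H_1)/r$ for $\alpha\ne1$. For small $\varepsilon>0$ we have $H=I$, $\kappa_1=\kappa$ and $\kappa_\alpha\le\kappa$ for all $\alpha$, so Theorem 3.1 applies. □

In particular, (B2) cannot be repaired by asking only that the Hessians be linearly independent as matrices. In the setting of Corollary 4.3(a), they must span a single line.

For $r=0$, condition (B2) can hold, but Statement 4.2 is false. Take $f(x)=\frac12|x|^2$, $g\equiv1$, $I_0=\{1\}$ and $C=\{0\}$. Then (G$_0$) holds with $F(x,u;a)=(x-u)^Ta$, and $(u,0,0,-u)$ is dual optimal for every $u$.

Like (B1), condition (B1$_\theta$) serves to exclude $p^*\neq0$, and its inequalities are automatic when $p^*=0$. The hypotheses of Theorem 2.4 are consistent. For example, take a unit vector $z$, $f(x)=\frac12|x-2z|^2$, $g(x)=\frac12(1-|x|^2)$, $I_1=\{1\}$ and $C=\{0\}$. They hold at $(z,1,0,0)$, with the same $F$ and $\rho=0$.

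Positive definiteness is the only nonsingular case in which a dual solution with $p^*\ne0$ can occur under (G$_\rho$) and (Z). To see this, suppose all $H_\alpha$ are nonsingular and $q_0^TH_\beta q_0<0$ for some $\beta$ and $q_0$. For any $q$ and large $N$, the premise in Definition 2.1 holds for $\phi_\beta$ at $\bar x$ and $q\pm Nq_0$. By convexity, $F(\bar x,x^*;\cdot)$ is bounded above on $\mathbb R^n$, and hence vanishes. Quasiconvexity then gives $\rho_\alpha d^2(\bar x,x^*)\le0$ for $\alpha\ge1$, so $\rho_0d^2(\bar x,x^*)\ge0$. Pseudoconvexity and (Z) now give $q^TH_0q\ge p^{*T}H_0p^*$ for all $q$. Thus $H_0p^*=0$, and $p^*=0$. Singular block Hessians are not treated here.

Finally, the examples of Theorem 3.1 use $C=\{0\}$, so the failure is already present for differentiable programs. Their dual solution is an isolated point of the dual feasible set. The functional $F$ is not claimed to be continuous in $(x,u)$, and the definitions in [9] do not require it to be.
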